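# Different Queues with the Same Output Variance Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of a stationary single-server queue can be recovered from the variance curve of its output, that is, from the variance of the number of departures as a function of the length of the observation interval. By Burke's theorem, all stable M/M/1 queues with arrival rate $\lambda$ have the curve $\lambda t$. We show that exact coincidences of this kind also occur without exponential service.

For M/G/1 queues, we take any finite set of distinct loads in $(0,1)$ and construct light-tailed, non-exponential service time distributions, one for each load, whose variance curves agree at all times. The common curve is not linear. The loads have to be distinct: the curve and the load together determine any service time distribution with finite variance and no atom at zero.

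For GI/G/1 queues, at every load below $1/4$, we construct systems in which neither the interarrival time nor the service time is exponential, but whose variance curve is exactly $\lambda t$. Thus the characterization of M/M/1 that Daley conjectured for Poisson arrivals does not extend to renewal arrivals. All our examples are small perturbations of M/M/1 queues.

## 1 Introduction

The stream of customers leaving a service station is often the only visible part of the station, and in a network it is the input to the next one. Let $D(t)$ count the departures from a stationary queue during $(0,t]$. The mean of $D(t)$ reveals only the throughput $\lambda$. The next descriptor is the variance curve
$$v(t):=\operatorname{Var}D(t),$$
which carries all the second order information about the output [6]. Its heavy-traffic behaviour is described in [13], and it is the basis of the network approximations in [14].

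The simplest example already shows that information can be lost. The output of a stationary M/M/1 queue is a Poisson process [2], so $v(t)=\lambda t$ whatever the service rate. The known converse results suggest that, for a single first-come first-served server, this is an isolated accident. Finch [8] showed that the output of an M/G/1 queue is Poisson only for exponential service; see also [7]. Daley [4] computed the transform of $v$ for M/G/1 and GI/M/1 queues. He proved that the curve of a GI/M/1 queue is linear only in the M/M/1 case, and conjectured the corresponding statement for M/G/1.

Hautphenne, Kerner, Nazarathy and Taylor [10] returned to Daley's transform. Assuming that the M/G/1 curve has a linear asymptote, they expressed its intercept through the load and three service moments. They also gave a numerical example in which the intercept vanishes although $v(t)\not\equiv\lambda t$. An intercept is a single number, however, and one might expect the whole curve to identify the queue, with Burke's theorem as the only exception. Identification from outputs is an old theme, surveyed in [5] and, within the wider subject of inference for queues, in [1].

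We show that this expectation is false. Our results are the following.

**M/G/1 queues.** Given distinct loads $\rho_1,\dots,\rho_n\in(0,1)$, there are $n$ queues with these loads and with light-tailed, non-exponential service times that have the same nonlinear variance curve (Theorem 2). Hence even exact knowledge of all second order properties of a non-Poisson output need not reveal how busy the server is. For service times with finite variance and no atom at zero, the load is the only missing information (Proposition 1).

**GI/G/1 queues.** For every load below $1/4$ there are families of queues, with arbitrarily many parameters, that have non-Poisson arrivals, non-exponential service and $v(t)=\lambda t$ for all $t$ (Theorem 8). Poisson arrivals and exponential service therefore cannot both be given up in a second order converse to Burke's theorem.

We know of no earlier examples of either kind. Besides Daley's transform, the proofs use three classical tools: Vitushkin's localization operator [9], the local solution of functional equations by contraction [11], and Wiener–Hopf factorization [3].

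Section 2 treats the M/G/1 queue, first with equal and then with distinct loads. Section 3 treats the GI/G/1 queue. Section 4 lists some questions that remain.

## 2 The M/G/1 Queue

Throughout the paper, queues are stationary and first-come first-served, the load $\rho$ lies in $(0,1)$, and interarrival and service times have no atom at zero. Let $D_1<D_2<\cdots$ be the times from a typical departure to the following ones, and put $m(s)=\sum_{j\ge1}\mathbb E e^{-sD_j}$. The usual variance formula for stationary point processes [6] reads
$$\int_0^\infty e^{-st}\,dv(t)=\frac\lambda s+\frac{2\lambda}s\Big(m(s)-\frac\lambda s\Big).$$
Since $m(s)\to0$ as $s\to\infty$, knowing $v$ is the same as knowing $\lambda$ and $m$. We choose the time unit so that $\lambda=1$, and write $\mu=1/\rho$ and $k(s)=s\,m(s)$. Then $v(t)\equiv t$ if and only if $k\equiv1$.

Let $G^*$ be the Laplace–Stieltjes transform of the service time distribution $G$ of an M/G/1 queue. Let $\Pi$ be the generating function of the number in the system and $\Gamma$ the transform of the busy period. For $s>0$, the number $z=\Gamma(s)$ is the unique solution in $(0,1)$ of $z=G^*(s+1-z)$. Daley's formula ([4]; see also [10, Section 3.1]) is
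$$m(s)=\frac{G^*(s)}{1-G^*(s)}\Big(1-\frac{s\Pi(z)}\theta\Big),\qquad z=\Gamma(s),\quad\theta=s+1-z .$$

It is convenient to describe $G$ by the function $R$ defined through
$$G^*(\theta)=\frac1{1+\theta R(\theta)} .$$
We have $R(0)=\rho$, and $R$ is constant exactly when $G$ is exponential. The Pollaczek–Khinchine formula becomes $\Pi(z)=(1-\rho)/(1-zR(1-z))$, and $z=G^*(\theta)$ gives $s/\theta=1-zR(\theta)$. Hence
$$1-k(s)R(s)=\frac{s\Pi(z)}\theta=(1-\rho)\,\frac{1-zR(\theta)}{1-zR(1-z)} .\tag{1}$$

### 2.1 M/G/1 queue: Equal loads

**Proposition 1.** *Suppose that two M/G/1 queues have the same variance curve and the same load, and that at least one of the service time distributions has finite variance. Then the two service time distributions are equal.*

**Proof.** Mark the quantities of the second queue with a tilde, and put $\Delta=\tilde R-R$. If $g_2,\tilde g_2$ are the second service moments, then $\Delta(\theta)/\theta\to(g_2-\tilde g_2)/2$ as $\theta\downarrow0$.

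Suppose first that $g_2\ne\tilde g_2$. After exchanging the queues if necessary, $\Delta>0$ just to the right of $0$. Assume that $\Delta$ has a first positive zero $\theta$. Then $z=G^*(\theta)$ and $s=\theta-1+z$ are the same for both queues, and $s$ and $1-z$ lie in $(0,\theta)$. Passing from $R$ to $\tilde R$ decreases the left side of (1) and increases the right side, which is impossible. So $\Delta>0$ on $(0,\infty)$, and consequently $\tilde\Pi\ge\Pi$ on $(0,1)$.

Put $\delta=\Delta/\tilde R\in(0,1)$. For $s>0$ let $z=\Gamma(s)$, $\tilde z=\tilde\Gamma(s)$ and $\theta=s+1-z$. As $\tilde G^*$ has Lipschitz constant $\rho$,
$$0<z-\tilde z\le\frac{G^*(\theta)-\tilde G^*(\theta)}{1-\rho}\le\frac{G^*(\theta)\,\delta(\theta)}{1-\rho}.$$
For large $s$, (1) gives
$$k(s)\Delta(s)\le s\Big[\frac{\Pi(z)}{s+1-z}-\frac{\Pi(\tilde z)}{s+1-\tilde z}\Big]\le C(z-\tilde z).$$
It also gives $k(s)\tilde R(s)\to\rho$. Since $G^*(\theta)\to0$, we obtain $\delta(s)\le\delta(\theta)/2$ for all large $s$, where $\theta>s$. This is impossible for a bounded positive function.

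Now suppose that $g_2=\tilde g_2<\infty$. Then $R$, $\tilde R$ and $k$ are continuously differentiable on $[0,\infty)$. For small $\theta$, put $z=G^*(\theta)$ and $s=\theta-1+z$. The corresponding values for the second queue differ from these by $O(\theta|\Delta(\theta)|)$. Clearing the denominator in (1) and subtracting the two versions of the identity gives
$$|\Delta(\theta)|\le(1+C\theta)\big(|\Delta(s)|+|\Delta(1-z)|\big).$$
The arguments $s$ and $1-z$ add up to $\theta$, and both are at most $q\theta$ for a fixed $q<1$. So $M(\theta)=\sup_{0<x\le\theta}|\Delta(x)|/x$ satisfies $M(\theta)\le(1+C\theta)M(q\theta)$. Iterating and using $M(0+)=0$, we find that $\Delta$ vanishes near $0$. By analyticity it vanishes everywhere. ∎

When one of the queues is M/M/1, this is the statement conjectured by Daley. We need the proposition mainly to show that the hypothesis of the next theorem is exactly right.

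### 2.2 M/G/1 queue: Distinct loads

**Theorem 2.** *Let $\rho_1,\dots,\rho_n\in(0,1)$ be distinct. There are non-exponential service time distributions $G_1,\dots,G_n$, with means $\rho_1,\dots,\rho_n$, such that the corresponding M/G/1 queues with arrival rate $1$ have the same variance curve on $[0,\infty)$. This curve is not linear. The $G_i$ have strictly positive densities and exponentially bounded tails, and their densities can be taken arbitrarily close, uniformly on $(0,\infty)$, to exponential densities.*

The proof occupies the rest of this section. We perturb $n$ M/M/1 queues simultaneously, so we begin with the functions attached to one such queue. Put $c=\mu-1$ and
$$\psi(\theta)=\theta-1+\frac\mu{\theta+\mu},\qquad\varphi(\theta)=\frac\theta{\theta+\mu},\qquad B=\{\theta:|\theta+\mu|\le\sqrt\mu\}.$$
The Joukowski map $\psi$ sends the complement of $B$ conformally onto the complement of the interval $I=[-(\sqrt\mu+1)^2,-(\sqrt\mu-1)^2]$, and it preserves the sign of the imaginary part there. Let $\eta$ be its inverse. For $s\notin I$ define
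$$\Gamma_0=\frac\mu{\eta+\mu},\qquad u=\varphi\circ\eta=1-\Gamma_0=\eta-s,\qquad\alpha=\frac c{c+\eta}.$$

Here $\Gamma_0$ is the M/M/1 busy period transform, and $|\Gamma_0|<\sqrt\mu$. The injective function $u$ therefore takes values in the disc $|\theta-1|\le\sqrt\mu$, which is disjoint from $B$. The two solutions of $\psi(\theta)=s$ are $\eta(s)$ and $-c-u(s)\in B$. At infinity, $\eta(s)=s+1+O(1/|s|)$ and $\alpha(s)\sim c/s$.

Differentiating (1) at $R\equiv\rho$ shows that a perturbation $F$ of $R$ changes $k$, to first order, by $-\mu LF$, where
$$(LF)(s)=F(s)-F(0)-\alpha(s)\big[F(\eta(s))-F(u(s))\big].\tag{2}$$

The idea of the proof is as follows. We work in a domain that contains the right half-plane. A singularity of $k$ on its boundary can be produced through the term $F(s)$ or through the term $F(\eta(s))$. We use the first where $\eta$ moves the boundary into the domain, and the second where $\eta$ moves it out. In between, each queue has an arc that it cannot control. For distinct loads these arcs can be made disjoint, and on each of them the other $n-1$ queues can adjust to the remaining one.

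### 2.3 M/G/1 queue: A domain adapted to the loads

Number the queues so that $c_1<\dots<c_n$. We omit the index $i$ when only one queue is involved. For $s\ne0$ put
$$\xi(s)=\log\cot\frac{|\arg s|}2,$$
so that $\xi=-\infty$ on the negative axis and $\xi=+\infty$ on the positive axis. From $s=\eta(\eta+c)/(\eta+\mu)$ and $u=\eta/(\eta+\mu)$ we get, for non-real $s$,
$$\xi(s)<\xi(\eta(s))<\xi(u(s)),\qquad|u(s)|<|\eta(s)|.\tag{3}$$

Near the origin, $\eta=(\mu s/c)(1-s/c^2+O(s^2))$ and $u=(s/c)(1-\mu s/c^2+O(s^2))$, with real Taylor coefficients. In the upper half-plane $d\xi=-d(\arg s)/\sin(\arg s)$. Hence, up to errors $O(|s|^2)$ that are uniform over non-real $s$,
$$\xi(\eta)-\xi(s)=\frac{|s|}{c^2},\quad|\eta|-|s|=\frac{|s|}c,\quad\xi(u)-\xi(s)=\frac{\mu|s|}{c^2},\quad|u|=\frac{|s|}c.\tag{4}$$
In the coordinates $(|s|,\xi)$, the map $\eta_i$ thus moves small points with slope close to $1/c_i$. This is how the loads are told apart.

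Choose numbers
$$d_0>1/c_1>d_1>1/c_2>\dots>d_{n-1}>1/c_n>d_n=0,$$
and put $Q=4\max_i\mu_i/c_i$. Let $\sigma>0$ be small in terms of these numbers and the loads, and put $r_i=Q^{2i}\sigma$ for $0\le i\le n$. Let $b$ be the continuous function on $(\sigma,\infty)$ that

- equals $b_0+\log(r-\sigma)$ on $(\sigma,Q\sigma]$,
- has slope $d_i$ on $[r_i/Q,Qr_i]$ for $1\le i<n$,
- is constant on $[r_n/Q,\infty)$.

For small $\sigma$ it is concave, with slope greater than $d_0$ on the first interval. For $\tau\ge0$ define
$$W_\tau=\{-\sigma\}\cup\{s:|s|>\sigma,\ \xi(s)\le b(|s|)+\tau\}.$$
We take $b_0$ so negative that $W_0$ lies in the wedge $|\arg(-s-\sigma)|\le\pi/8$. Put
$$W=W_\tau,\qquad\Omega=\mathbb C\setminus W,\qquad K_i^-=W\cap\{|s|\le2r_{i-1}\},\qquad K_i^+=W\cap\{|s|\ge r_i\}.$$
Outside Lemma 3 and Step 2 of Lemma 5, we always take $\tau=0$.

**Lemma 3.** *If $\sigma$ is small enough, the following hold for every $i$ and every $\tau\ge0$.*

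*(a) $K_i^+$ meets neither $\eta_i(\overline\Omega)$ nor the closure of $u_i(\overline\Omega)$.*

*(b) $\eta_i(K_i^-)$ lies in the interior of $W$ and does not meet the closure of $u_i(\overline\Omega)$.*

*Moreover, for $\tau=0$ the set $-c_i-u_i(K_i^-)$ lies in the interior of $W$, and $\eta_i(\overline\Omega)$ has positive distance from $K_i^+$.*

**Proof.** The closure of $u(\overline\Omega)$ adds only the point $1$, which lies in neither $K_i^+$ nor $\eta(K_i^-)$. For real arguments, (a) and (b) follow at once from the expansions at $0$ and the monotonicity of $\eta$ and $u$. We therefore consider non-real arguments.

(a) Let $s\in\overline\Omega$ and $|\eta(s)|\ge r_i$. If $|s|\ge r_n/Q$, then $b(|\eta|)\le b(|s|)$ and $\xi(\eta)>\xi(s)$. Otherwise $r_i/Q\le|s|<|\eta|$, and (4) gives
$$b(|\eta|)-b(|s|)\le d_i(|\eta|-|s|)<\xi(\eta)-\xi(s).$$
In both cases $\xi(\eta)>b(|\eta|)+\tau$, so $\eta(s)\notin W$. If $|u(s)|\ge r_i$, then $|\eta(s)|\ge r_i$, and (3) gives $\xi(u)>b(|u|)+\tau$.

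(b) For $x\in K_i^-$ we have $|x|<|\eta(x)|\le Qr_{i-1}$. Therefore
$$b(|\eta(x)|)-b(|x|)\ge d_{i-1}(|\eta(x)|-|x|)>\xi(\eta(x))-\xi(x),$$
and $\eta(x)$ is interior to $W$. If $u(s)=\eta(x)$, then $s$ is small by the injectivity of $u$. By (4), $|s|=\mu|x|+O(|x|^2)$ and
$$\xi(s)-\xi(x)=-(\mu^2-1)|x|/c^2+O(|x|^2)<0 .$$
So $s$ is interior to $W$.

Finally let $\tau=0$. Outside the disc $|s|\le r_n$, the set $W$ is a sector about the negative axis with vertex $0$ and half-angle $\vartheta\le\pi/8$. For $x\in K_i^-$, the point $-c-u(x)$ is $-c+O(\sigma)$ and has imaginary part $O(\sigma\sin\vartheta)$, so it is interior to $W$. The last claim follows from (a) and $\eta(s)=s+1+o(1)$. ∎

### 2.4 M/G/1 queue: Perturbing the service time

We use the following spaces, all with the supremum norm.

- $\mathcal H$ consists of the bounded analytic functions on $\Omega$.
- $\mathcal A\subset\mathcal H$ consists of those that extend continuously to $\overline\Omega\cup\{\infty\}$.
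- $\mathcal Y\subset\mathcal H$ consists of those with $F(0)=F'(0)=0$.
- $\mathcal H_i^\pm$ consists of the bounded analytic functions on $\mathbb C\setminus K_i^\pm$ that vanish at $0$.

Fix $i$, and let $f\in\mathcal H_i^-$ and $h\in\mathcal H_i^+$ be small. Define $R(\theta)$ as the solution near $\rho$ of
$$R=\rho+h(\theta)+f\Big(\theta-1+\frac1{1+\theta R}\Big),\tag{5}$$
and put $G^*=1/(1+\theta R)$. For $s\in\Omega$, define $z(s)$ as the solution near $\Gamma_0(s)$ of
$$z=\frac1{1+\theta(\rho+h(\theta)+f(s))},\qquad\theta=s+1-z.\tag{6}$$
Then put
$$k(s)=\frac1{R(s)}\Big[1-(1-\rho)\,\frac{1-z(\rho+h(\theta)+f(s))}{1-zR(1-z)}\Big].\tag{7}$$
At this stage $G^*$ need not be the transform of a distribution.

**Lemma 4.** *Equations (5)–(7) define a holomorphic map $(f,h)\mapsto k-1$ from a neighbourhood of $0$ in $\mathcal H_i^-\times\mathcal H_i^+$ to $\mathcal Y$. Its derivative at $0$ is*
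$$(f,h)\longmapsto-\mu L(h+f\circ\psi)=\mu(\alpha f-h)+\mathcal K(f,h),$$
*where $\mathcal K$ is a compact operator into $\mathcal A$.*

**Proof.** At $R=\rho$, the argument of $f$ in (5) is $\psi(\theta)$. Consider a set that is disjoint from $K_i^+$ and has positive distance from $-\mu$ and from
$$\psi^{-1}(K_i^-)=\eta(K_i^-)\cup\big(-c-u(K_i^-)\big).$$
On such a set, Cauchy's estimate for $f'$ makes (5) a uniform contraction in $R$ when $(f,h)$ is small, and $R-\rho=O(\|f\|+\|h\|)$. By Lemma 3, and because the closure of the range of $u$ misses $B$, this applies to $\Omega$ and to a neighbourhood of the closure of $u(\overline\Omega)$.

At $f=h=0$ and $z=\Gamma_0$, the $z$-derivative of the right side of (6) is $\rho\Gamma_0^2$, and $\sup_{\overline\Omega}|\rho\Gamma_0^2|<1$. Also $\eta(\overline\Omega)$ has positive distance from $K_i^+$. So (6) is a uniform contraction as well. The denominators in (7) stay away from zero because $|\rho\Gamma_0|\le\sqrt\rho$. Thus $k$ is uniformly bounded and is holomorphic in $(s,f,h)$, which makes the map holomorphic into $\mathcal H$.

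For $s$ near $0$, and for large positive $s$, uniqueness in (5) gives $R(\theta)=\rho+h(\theta)+f(s)$. For these $s$ we have $z=G^*(\theta)$, and (7) is (1). Near $0$, the right side of (1) equals $1-\rho-R'(0)s+O(s^2)$, because $\theta-(1-z)=s$. Hence $k-1\in\mathcal Y$.

The derivative is computed as in (2), and
$$\mathcal K(f,h)=\mu\big[\alpha\,h\circ\eta-\alpha\,h\circ u-f\circ\psi-\alpha\,f\circ\psi\circ u\big].$$
In each term, $f$ or $h$ is evaluated at a positive distance from $K_i^-$ or $K_i^+$, respectively. In addition, $f$ is analytic at $\infty$ and $\alpha(\infty)=0$. Montel's theorem gives compactness into $\mathcal A$. ∎

### 2.5 M/G/1 queue: The linearized problem

Write $q_a(s)=1/(s-a)$. By Mergelyan's and Runge's theorems [9], the constants and the $q_a$, with $a$ real and below any given bound, span a dense subspace of $\mathcal A$. The next lemma rules out hidden linear constraints linking different loads.

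**Lemma 5.** *Let $\ell_1,\dots,\ell_n$ be bounded linear functionals on $\mathcal A$ with $\sum_i\ell_i=0$. Suppose that $\ell_i(L_iq_a)=0$ for every $i$ and all sufficiently negative real $a$. Then each $\ell_i$ is a linear combination of $F\mapsto F(0)$ and $F\mapsto F'(0)$.*

**Proof.** Represent the $\ell_i$ by finite complex measures on $\overline\Omega\cup\{\infty\}$. Since $(L_iF)(0)=0$, we may subtract point masses at $0$ and assume that $\ell_i(1)=0$.

Call two finite measures *equivalent* if they agree on $1$ and on $q_a$ for all sufficiently negative $a$. The supports of all the measures below miss the half-line $(-\infty,-6\sigma)$. By analytic continuation in $a$ and Cauchy's formula, equivalent measures agree on every function that is analytic on the Riemann sphere outside a compact part of this half-line. This covers $\alpha$ and, for sufficiently negative $a$, the functions $\alpha\,q_a\circ\eta$, $\alpha\,q_a\circ u$ and $Lq_a$.

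*Step 1: a difference equation.* Fix $i$ and put
$$\Phi(a)=\ell(q_a),\qquad\Phi^\eta(a)=\ell(\alpha\,q_a\circ\eta),\qquad\Phi^u(a)=\ell(\alpha\,q_a\circ u).$$
All three functions are analytic along $(-\infty,\eta(-\sigma))$, so the hypothesis gives
$$\Phi=\Phi^\eta-\Phi^u\tag{8}$$
on this whole half-line. Take the logarithmic derivative in $a$ of $s-\psi(a)=(\eta-a)\big(1-\Gamma_0/(a+\mu)\big)$. This yields
$$\frac{\alpha(s)}{\eta(s)-a}=\frac{w(a)}{s-\psi(a)}+E(s,a),\tag{9}$$
where
$$w(a)=\frac{c\,\psi'(a)}{c+a},\qquad E(s,a)=\frac1{c+a}\Big[\frac{c\,\Gamma_0(s)}{(a+\mu)(a+\mu-\Gamma_0(s))}-\alpha(s)\Big].$$
Outside $B$, both $w$ and $E$ are analytic in $a$, and $w$ has no zeros. Hence
$$\Phi(a)=w(a)\Phi(\psi(a))+H(a),\qquad H(a)=\ell(E(\cdot,a))-\Phi^u(a).\tag{10}$$
This holds for sufficiently negative $a$ and for $a\in\eta((-2\sigma,-\sigma))$. The function $H$ is analytic at infinity. Its two terms of order $1/a$ cancel, so $H(a)=O(|a|^{-2})$.

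Take $r_*$ large. For $|a|\ge r_*$ we have $|w(a)|\le1/2$. There, $\psi$ lowers the real part by an amount between $1/2$ and $3/2$, and multiplies the imaginary part by $1-\mu/|a+\mu|^2$. As long as an orbit stays in $|a|\ge r_*$, the product of these factors is $1-O(1/r_*)$. An orbit that starts outside the half-strip
$$S=\{\operatorname{Re}a\ge-2r_*,\ |\operatorname{Im}a|\le2r_*\}$$
therefore stays in $|a|\ge r_*$ forever. Iterating (10) gives a convergent series, which continues $\Phi$ to $\mathbb C\setminus S$. Since $w(a)=O(1/|a|)$, this continuation is $O(|a|^{-2})$.

*Step 2: continuation up to the positive axis.* Each $\Phi_i$ is analytic in the interior of $W_0$. Let $\tau$ be the supremum of the values for which all the $\Phi_i$ continue to the interior of $W_\tau$. Suppose that $\tau$ is finite, and form $W,\Omega,K_i^\pm$ with this $\tau$.

Let $\mathcal C$ be a contour in the domain of $\Phi_i$ that runs along $\partial W$, slightly inside $W$. By Step 1 and Cauchy's formula, $\ell_i$ is equivalent to the measure $\Phi_i(s)\,ds/(2\pi\mathrm i)$ on $\mathcal C$. Letting $\mathcal C$ approach $\partial W$, we see that $\Phi_i^\eta$ continues to the complement of $\eta_i(\overline\Omega)$. Likewise, $\Phi_i^u$ continues to the complement of the closure of $u_i(\overline\Omega)$.

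By Lemma 3(a), the right side of (8) is analytic near $K_i^+$. By Lemma 3(b), the right side of
$$\Phi(x)=\frac{\Phi(\eta(x))-H(\eta(x))}{w(\eta(x))},$$
which is (10) for $x\in(-2\sigma,-\sigma)$, is analytic near $K_i^-$. The interiors of $K_i^\pm$ are connected. So $\Phi_i$ continues across every point of $\partial W$ outside the annulus $2r_{i-1}\le|s|\le r_i$.

These $n$ annuli are disjoint and $\sum_i\Phi_i=0$. Hence every $\Phi_i$ continues across all of $\partial W$. Only the compact part of $\partial W$ in $S$ is not already covered by Step 1, so $\tau$ can be increased. This contradiction shows that $\tau=\infty$.

Let $V_M$ be the set of points at distance at most $M$ from $[0,\infty)$. We have shown that every $\Phi_i$ is analytic outside $V_\sigma$.

*Step 3: decay along the positive axis.* Put $p_\gamma(r)=(r/(e\gamma))^r$. We claim that $\ell_i$ is equivalent to a measure $\nu_i$ on $V_{5\sigma}$ such that
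$$\int p_\gamma(|s|)\,|d\nu_i(s)|<\infty\qquad\text{for every }\gamma>c_i.\tag{11}$$

Enlarge $r_*$ if necessary. A $\psi$-orbit that starts at a large point outside $V_{3\sigma/2}$ either stays in $|a|\ge r_*$, or first leaves this region at a point with $|\operatorname{Im}a|\ge5\sigma/4$. The function $\Phi$ is bounded on the set of such exit points. So (10) gives $\Phi(a)=O(|a|^{-2})$ outside $V_{3\sigma/2}$, and $\ell$ is equivalent to $\Phi(s)\,ds/(2\pi\mathrm i)$ on $\partial V_{2\sigma}$. Let $\nu'$ be the part of this measure in $\operatorname{Re}s\ge r_*+1$. The remaining part has compact support.

For a measure $\nu$ on $\operatorname{Re}s\ge r_*$, let $\mathcal T\nu$ be the image of $\alpha\nu$ under $\eta$. On this half-plane $|\alpha|\le1/2$ and $\operatorname{Re}\eta(s)\ge\operatorname{Re}s$. The iterates $\eta^j$ enlarge imaginary parts by a total factor of at most $5/4$, and $\eta^j(s)=j+O(\log j)$ uniformly on compact sets. The operator $\mathcal T$ preserves equivalence.

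By (9) and (10), the function $a\mapsto(\nu'-\mathcal T\nu')(q_a)$ extends analytically to a neighbourhood of $\infty$, where it vanishes. It is also analytic outside $\{\operatorname{Re}a\ge r_*+1,\ |\operatorname{Im}a|\le3\sigma\}$. By Cauchy's formula, $\nu'-\mathcal T\nu'$ is therefore equivalent to a measure $\kappa$ on the boundary of a rectangle contained in $\{\operatorname{Re}s\ge r_*,\ |\operatorname{Im}s|\le4\sigma\}$.

Since $\|\mathcal T^j\nu'\|\to0$, the measure $\nu'$ is equivalent to $\sum_{j\ge0}\mathcal T^j\kappa$. The $j$th term is supported where $|s|=j+O(\log j)$. As $\alpha=c/(c+\eta)$, its total variation is at most $c^je^{o(j)}/j!$. Stirling's formula gives (11).

*Step 4: comparison of the decay rates.* We use downward induction on $i$. Suppose that the conclusion holds for all indices above $i$. The corresponding functionals are then given by measures on the circle $|s|=\sigma/2$. By (11), the functional $\ell_i=-\sum_{j\ne i}\ell_j$ is equivalent to a measure $\nu$ on $V_{5\sigma}$ that integrates $p_\gamma(|s|)$ for some $\gamma<c_i$. We again drop the index $i$.

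Fix $M>0$, depending only on the loads, such that $|\psi'|<1$ and $|\varphi'|<1$ on $V_M$. Both maps fix $0$ and preserve $[0,\infty)$, and $V_M$ is convex. So they map $V_M$ into itself and strictly decrease $|\theta|$ for $\theta\ne0$. As $\sigma$ is small, $V_{5\sigma}$ and its images under $\eta$ and $u$ lie in $V_{M/3}$.

Let $F$ be a linear combination of $1$ and of functions $q_a$ with sufficiently negative $a$, such that $F(0)=F'(0)=0$. We solve $Lf=F$, with $f(0)=0$, in the form
$$f(\theta)=f(\varphi(\theta))+\Big(1+\frac\theta c\Big)\big[f(\psi(\theta))-F(\psi(\theta))\big].\tag{12}$$
On a small disc of radius $r$, with the norm $\sup|f(\theta)|/|\theta|^2$, the linear part of the right side has norm at most $\rho^2+(1-\rho)^2+O(r)<1$. This gives a local solution. Equation (12) then extends it analytically to $V_M$, with $f$ bounded on bounded sets.

Let $\mathfrak m(r)=1+\sup_{V_M}|F|+\sup\{|f(\theta)|:\theta\in V_M,\ |\theta|\le r\}$. On $V_M$, the function $\varphi$ is bounded and $|\psi(\theta)|=|\theta|-1+O(1/|\theta|)$. Therefore, for large $r$,
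$$\mathfrak m(r)\le(C+r/c)\,\mathfrak m(r-1+C/r).$$
On the other hand, $p_\gamma(r)/p_\gamma(r-1+C/r)\sim r/\gamma$, and $\gamma<c$. Induction gives $\mathfrak m(r)=O(p_\gamma(r))$.

For $\delta>0$, the function $f_\delta(\theta)=f(\theta)e^{-\delta\theta^2}$ is, on $V_{M/3}$, an absolutely convergent Cauchy integral of the $q_a$ over $a\in\partial V_{M/2}$. By analytic continuation in $a$, we have $\nu(Lq_a)=0$ for these $a$. Hence $\nu(Lf_\delta)=0$.

On $V_{5\sigma}$ we have $\alpha(s)=O(1/|s|)$ and $|\eta(s)|=|s|+1+O(1/|s|)$ at infinity. So $|Lf_\delta(s)|\le Cp_\gamma(|s|)$, uniformly for $\delta\le1$. Dominated convergence gives $\ell(F)=\nu(Lf)=0$.

Thus, on a dense subspace of $\mathcal A$, the functional $\ell$ vanishes whenever $F(0)$ and $F'(0)$ do. It is therefore a linear combination of these two evaluations. ∎

Let $\mathcal Z$ be the quotient of $\mathcal H^n$ by the tuples with equal components. Let $\mathcal Z_0$ be the image of $\mathcal Y^n$ in $\mathcal Z$, which is a closed subspace. Keeping $f_1=0$, let $\mathcal L$ send $(f_2,\dots,f_n,h_1,\dots,h_n)$ to the class in $\mathcal Z_0$ of the $n$ derivatives in Lemma 4.

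**Lemma 6.** *The operator $\mathcal L$ has a bounded right inverse on $\mathcal Z_0$.*

**Proof.** Take a smooth partition of unity $\chi_1,\dots,\chi_n$ on $\mathbb C$ such that $\chi_j$ is supported in $|s|\le2r_j$ for $j<n$, and in $|s|\ge r_{j-1}$ for $j>1$. Extend functions on $\Omega$ by zero, and define Vitushkin's operators
$$T_jF(s)=\chi_j(s)F(s)+\frac1\pi\int\frac{F(\zeta)\,\bar\partial\chi_j(\zeta)}{\zeta-s}\,dA(\zeta),$$
where $dA$ is area measure. They are bounded in the supremum norm and sum to the identity. Since $\bar\partial T_jF=\chi_j\bar\partial F$, the function $T_jF$ is analytic outside $\partial W\cap\operatorname{supp}\chi_j$. This set lies in $K_i^-$ if $j<i$, and in $K_i^+$ if $j>i$.

Given the class of $(F_1,\dots,F_n)$ in $\mathcal Z$, put
$$f_i=\frac1{\mu_i}\sum_{j<i}T_j\Big(\frac{F_i-F_j}{\alpha_i}\Big),\qquad h_i=-\frac1{\mu_i}\sum_{j>i}T_j(F_i-F_j),$$
and subtract from each of these functions its value at $0$. This defines a bounded operator $P$ on $\mathcal Z$, with $f_1=0$.

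For $j<i$, the operator $F\mapsto\alpha_iT_j(F/\alpha_i)-T_jF$ has the kernel
$$\frac{\bar\partial\chi_j(\zeta)}\pi\cdot\frac{\alpha_i(s)/\alpha_i(\zeta)-1}{\zeta-s}.$$
This kernel is continuous on $(\overline\Omega\cup\{\infty\})\times\operatorname{supp}\chi_j$ and analytic in $s$, so the operator is compact into $\mathcal A$. Up to compact operators into $\mathcal A$, Lemma 4 now shows that the $i$th derivative equals
$$\sum_jT_j(F_i-F_j)=F_i-\sum_jT_jF_j .$$
The last sum does not depend on $i$. Hence $\mathcal LP=\mathrm{Id}+\mathcal K'$ on $\mathcal Z$, where $\mathcal K'$ is compact and its values have representatives in $\mathcal A^n$. In particular, $\mathcal L$ has closed range.

A functional on $\mathcal Z$ that annihilates this range is a tuple $(\ell_i)$ with sum zero. Taking $h_i=q_a-q_a(0)$, with all other variables zero, shows that Lemma 5 applies to the restrictions of the $\ell_i$ to $\mathcal A$.

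Let $F\in\mathcal Z_0$. Then $\mathcal K'F=\mathcal LPF-F$ lies in $\mathcal Z_0$. It is therefore represented by functions in $\mathcal A$ that all have the same value and the same derivative at $0$. By Lemma 5 and $\sum_i\ell_i=0$, the functional annihilates $\mathcal K'F$, and hence also $F$.

By the Hahn–Banach theorem, $\mathcal L$ maps onto $\mathcal Z_0$. The Fredholm operator $\mathcal LP$ on $\mathcal Z_0$ supplies a bounded right inverse on a closed subspace of finite codimension. Surjectivity lets us extend it to all of $\mathcal Z_0$. ∎

### 2.6 M/G/1 queue: Recovering the distributions

It remains to solve the nonlinear equations and to ensure that the resulting densities are positive. For positivity we use a standard inversion estimate.

**Lemma 7.** *Let $a$ range over a bounded subset of $(0,\infty)$. Let $F$ be analytic in the sector $|\arg(\theta+a)|<3\pi/4$ and continuous on its closure, with $|F(\theta)|\le\delta/(1+|\theta|)$. Then $F$ is the Laplace transform of a function $p$ with $|p(t)|\le C\delta e^{-at}$.*

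*Suppose in addition that $F=\beta_0+\beta_2\omega^2+\beta_3\omega^3+O(\delta|\omega|^4)$ for small $\omega=\sqrt{\theta+a}$, with $\beta_j=O(\delta)$. Then*
$$p(t)=e^{-at}\Big(\frac{3\beta_3}{4\sqrt\pi}\,t^{-5/2}+O(\delta t^{-3})\Big),\qquad t\ge1 .$$

**Proof.** Define $p(t)$ by integrating $e^{\theta t}F(\theta)/(2\pi\mathrm i)$ along the boundary of the sector. Cauchy's formula shows that its transform is $F$. The bound is immediate for $t\ge1$. For $t<1$, replace the part of the contour within distance $1/t$ of $-a$ by a circular arc.

Under the additional hypothesis, the remainder is $O(\delta|\omega|^4)$ on the whole contour, so it contributes $O(\delta e^{-at}t^{-3})$. By Hankel's integral, $1$ and $\omega^2$ contribute nothing, and $\omega^3$ gives the stated term. ∎

**Proof of Theorem 2.** Call a function *real* if it commutes with complex conjugation. We prescribe $f_1=\varepsilon f_*$, where
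$$f_*(s)=\Big(\frac{s+\sigma}{s+3\sigma/2}\Big)^{3/2}-\Big(\frac23\Big)^{3/2}\in\mathcal H_1^- .$$
By averaging with its conjugate, the right inverse in Lemma 6 can be chosen to commute with conjugation. Restrict the remaining variables to its range and apply the implicit function theorem. We obtain functions $f_i,h_i$ that depend holomorphically on $\varepsilon$, vanish at $\varepsilon=0$, are real for real $\varepsilon$, and satisfy
$$k_1=k_2=\dots=k_n\quad\text{on }\Omega.\tag{13}$$

We first examine these functions near $s=-\sigma$. In (6) and (7), replace the value $f_i(s)$ by a free variable $y$, leaving the functions $R_i$ and $h_i$ unchanged. Near $-\sigma$ this gives $k_i(s)=\mathcal M_i(\varepsilon,s,f_i(s))$. The function $\mathcal M_i$ is analytic near $(0,-\sigma,0)$, because $R_i$ is analytic near $-\sigma$ and $u_i(-\sigma)$, and $h_i$ is analytic near $\eta_i(-\sigma)$. Moreover, $\mathcal M_i(0,s,0)=1$, and at $(0,-\sigma,0)$,
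$$\frac{\partial\mathcal M_i}{\partial y}=\mu_i\alpha_i(-\sigma)>0,\qquad\frac{\partial z}{\partial y}=-\frac{\eta_i\Gamma_0^2}{1-\rho_i\Gamma_0^2}>0 .$$

By (13) and the implicit function theorem, $f_i(s)$ and $z_i(s)$ are analytic functions of $(\varepsilon,s,\varepsilon f_*(s))$ near $(0,-\sigma,0)$, with positive derivative in the last variable. Put $\zeta=\sqrt{s+\sigma}$. For each $i$ it follows that $z$ is analytic in $(\varepsilon,\zeta)$ near $(0,0)$, and that
$$z=z_0+z_2\zeta^2+z_3\zeta^3+\cdots,\qquad z_3=\beta\varepsilon+O(\varepsilon^2),\quad\beta>0 .$$

Let $-a(\varepsilon)$ be the value of $\theta=s+1-z$ at $\zeta=0$. Then $a(0)=-\eta(-\sigma)>0$ and
$$\theta+a(\varepsilon)=(1-z_2)\zeta^2-z_3\zeta^3+\cdots .$$
At $\varepsilon=0$ we have $1-z_2=\eta'(-\sigma)>0$. So $\omega=\sqrt{\theta+a(\varepsilon)}$ is a local coordinate, on a disc whose size does not depend on small $\varepsilon$. As a function of $\omega$, the quantity $z$ has no linear term, and its cubic coefficient is $z_3(1-z_2)^{-5/2}$.

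Next consider the closed sector with vertex $-a(0)$ and half-angle $13\pi/16$. Recall that $W$ lies in a wedge of half-angle $\pi/8$, that $\eta'=\mu/c+O(\sigma)$ on the disc $|s|\le r_n$, and that $a(0)\le r_1/8$. It follows that this sector misses $K_i^+$ and $-\mu$, and meets $\psi^{-1}(K_i^-)$ only at its vertex. Outside any fixed disc around the vertex, (5) therefore defines $G^*$ on the sector for small $\varepsilon$, with
$$G^*(\theta)-\frac\mu{\mu+\theta}=O\Big(\frac{|\varepsilon|}{1+|\theta|}\Big).$$

On a real interval slightly to the right of this disc, (6) and uniqueness in (5) show that $G^*$ equals the function $z$ of $\omega$ found above. So that function continues $G^*$ up to $-a(\varepsilon)$. The difference $G^*-\mu/(\mu+\theta)$ is analytic in $(\varepsilon,\omega)$ and vanishes at $\varepsilon=0$. It satisfies both hypotheses of Lemma 7, with $\delta=O(|\varepsilon|)$.

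Take $\varepsilon>0$. Then $G_i^*$ is the Laplace transform of $g_i(t)=\mu_ie^{-\mu_it}+p_i(t)$, where $p_i$ is real, $|p_i(t)|\le C\varepsilon e^{-a_i(\varepsilon)t}$, and
$$p_i(t)=\varepsilon\,e^{-a_i(\varepsilon)t}\,t^{-5/2}\big(\beta_i'+O(\varepsilon)+O(t^{-1/2})\big),\qquad\beta_i'>0,\quad t\ge1 .$$
There is thus a $T$, independent of small $\varepsilon$, such that $p_i>0$ on $[T,\infty)$. On $(0,T]$ the exponential term dominates once $\varepsilon$ is small. Hence $g_i>0$.

Since $G_i^*(0)=1$ and $R_i(0)=\rho_i$, the function $g_i$ is a probability density with mean $\rho_i$. Its tail is exponentially bounded, and the factor $t^{-5/2}$ shows that it is not an exponential density.

For large positive $s$, the number $z_i(s)$ lies in $(0,1)$ and solves $z=G_i^*(s+1-z)$. It is therefore the busy period transform, and (7) is Daley's formula for the $i$th queue. By (13) and uniqueness of Laplace transforms, the variance curves coincide. A linear curve would have to be $v(t)=t$, and Proposition 1 would then make the $G_i$ exponential. ∎

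Two comments are worth making.

- Proposition 1 and Theorem 2 give an exact criterion. A list of loads $\rho_1,\dots,\rho_n$ can be realized by pairwise different M/G/1 queues with finite service variance and a common nonlinear variance curve if and only if the loads are distinct.
- The queues in Theorem 2 share every quantity computed from $v$, including the Bartlett spectrum of the output and the intercept studied in [10]. We do not claim that their departure processes have the same law.

## 3 The GI/G/1 Queue

We now allow renewal arrivals, and choose them so as to cancel the output correlations caused by non-exponential service.

**Theorem 8.** *Let $0<\rho<1/4$ and $d\ge1$. There is a family of pairwise different GI/G/1 queues with arrival rate $1$ and load $\rho$, indexed by a punctured neighbourhood of $0$ in $\mathbb R^d$, such that*
$$\operatorname{Var}D(t)=t\qquad\text{for all }t\ge0 .$$
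*In each of them, the interarrival and service times are both non-exponential, with strictly positive densities and exponentially bounded tails. The service time has a rational transform.*

We keep the notation $c,B,\eta,u$ of Section 2.2. Since $\mu>4$, we can fix $b$ with
$$1<b<\min\big\{(\sqrt\mu-1)^2,\ \mu-\sqrt{2\mu}\big\}.$$
In this section, $\Omega$ denotes the sector $\{s:\operatorname{Re}s+|\operatorname{Im}s|>-b\}$. Its closure misses both $I$ and $B$. Also, $\operatorname{Re}(s-\theta)+|\operatorname{Im}(s-\theta)|$ has a positive lower bound for $s\in\Omega$ and $\theta\in B$.

Let $\mathcal X$ be the space of analytic functions $e$ on $\Omega$ with $\|e\|=\sup(1+|s|)|e(s)|<\infty$. Fix distinct $\nu_0,\dots,\nu_d\in(\mu,\mu+\sqrt\mu)$. For small $e\in\mathcal X$ and small $\varepsilon=(\varepsilon_0,\dots,\varepsilon_d)$, put
$$U(s)=\frac1s+e(s),\qquad A^*=\frac U{1+U},\qquad R(\theta)=\rho+\sum_{j=0}^d\frac{\varepsilon_j\theta}{\theta+\nu_j},\qquad G^*=\frac1{1+\theta R}.$$

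For real $e$ and $\varepsilon$, these formulas define a queue. Indeed, $A^*=(1+se)/(1+s+se)$ has a single pole in $\Omega$, by Rouché's theorem. This pole is real and close to $-1$, with residue close to $1$. The rest of $A^*$ is $O(\|e\|/(1+|s|))$. Lemma 7, with $a\in(1,b)$, shows that $A^*$ is the transform of a positive density, whose mass and mean are both $1$. We take it as the interarrival density.

Similarly, $G^*$ has a real pole near $-\mu$ with residue near $\mu$. Its other poles are real, simple and close to the points $-\nu_j<-\mu$, and have small residues. So $G^*$ is the transform of a positive probability density with mean $\rho$.

### 3.1 GI/G/1 queue: The transform of the variance curve

Let $\mathcal Y'$ be the Banach space of bounded analytic functions on $\Omega$ that have an expansion
$$F(s)=\frac{m_1(F)}s+\frac{m_2(F)}{s^2}+O(|s|^{-3})$$
at infinity. Its norm is $|m_1(F)|+|m_2(F)|+\sup|F|+\sup_{|s|\ge1}|s|^3\,|F-m_1/s-m_2/s^2|$.

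**Lemma 9.** *There is a holomorphic map from a neighbourhood of $0$ in $\mathcal X\times\mathbb C^{d+1}$ to $\mathcal Y'$ whose value at real $(e,\varepsilon)$ agrees, for $s>0$, with $m(s)-1/s$ for the queue just defined.*

**Proof.** Put $J_s(\theta)=1-A^*(s-\theta)G^*(\theta)$. At $(e,\varepsilon)=0$ we have $J_s=N_sM_s$, with
$$N_s(\theta)=\frac{\theta+c+u(s)}{\theta+\mu},\qquad M_s(\theta)=\frac{\eta(s)-\theta}{1+s-\theta}.$$
Let $B'$ be a disc concentric with $B$ and slightly larger. For small $(e,\varepsilon)$, and uniformly in $s\in\Omega$, the function $J_s$ stays away from zero on $B'\setminus\operatorname{int}B$ and has winding number zero there. Cauchy integrals of $\log J_s$ then give a factorization $J_s=N_sM_s$. Here $M_s$ is analytic and zero-free in $B'$, while
$$N_s(\theta)=\exp\Big(\frac1{2\pi\mathrm i}\oint_{\partial B}\frac{\log J_s(\zeta)}{\theta-\zeta}\,d\zeta\Big),\qquad\theta\notin B.\tag{14}$$
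Both factors are holomorphic in $(s,e,\varepsilon)$ and uniformly close to their unperturbed values. We extend each factor by means of $J_s=N_sM_s$; this makes $N_s$ rational. Define
$$V^*(\theta)=\frac{G^*(\theta)N_0(0)}{N_0(\theta)},\qquad\Lambda_s(\zeta)=\frac{A^*(-\zeta)V^*(\zeta)}{M_s(s+\zeta)} .$$

Let $(e,\varepsilon)$ be real. We recall a classical result for service times with a rational transform [3, Chapter II.5]. The function $J_0$ has as many zeros in $\operatorname{Re}\theta<0$ as $G^*$ has poles. The waiting time transform is the rational function that has these zeros as its poles, has the poles of $G^*$ as its zeros, and equals $1$ at $0$.

By the winding number, all these zeros lie in $B$. Thus $V^*$ is the transform of the stationary sojourn time. For $s>0$, Rouché's theorem likewise shows that all zeros of $J_s$ in $\operatorname{Re}\theta\le0$ lie in $B$. So $M_s$ is analytic and zero-free in this half-plane, and tends to $1$ at infinity.

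Let a typical customer, numbered $0$, arrive at time $0$ and have sojourn time $V_0$. Let $T_j$ and $W_j$ be the arrival time and the waiting time of customer $j$, and let $I_j$ be the idle time between the services of customers $j-1$ and $j$. For small $s>0$ put
$$Z(\theta)=\sum_{j\ge1}\mathbb E\,e^{sV_0-sT_j-\theta W_j},\qquad Y(\theta)=\sum_{j\ge1}\mathbb E\,e^{sV_0-sT_j}\big(1-e^{\theta I_j}\big).$$
These functions are bounded and analytic in the right and left half-plane respectively, and continuous up to the imaginary axis. We have $Y(0)=0$ and $m(s)=G^*(s)Z(s)$. On the imaginary axis, Lindley's recursion gives
$$N_s(\theta)Z(\theta)=\frac{A^*(s-\theta)V^*(\theta-s)+Y(\theta)}{M_s(\theta)} .$$

The two sides together define a meromorphic function that is bounded at infinity. Its poles lie in $s+B$, and its principal parts are those of $\Lambda_s(\theta-s)$. Its value at $0$ is $\Lambda_s(-s)=U(s)N_s(0)V^*(-s)$. Liouville's theorem determines it, and evaluation at $\theta=s$ yields
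$$m(s)=\frac{G^*(s)}{N_s(s)}\Big[U(s)N_s(0)V^*(-s)+\frac1{2\pi\mathrm i}\oint_{\partial B}\Lambda_s(\zeta)\Big(\frac1{\zeta+s}-\frac1\zeta\Big)d\zeta\Big].\tag{15}$$

We now use (15) as a definition, for small complex $(e,\varepsilon)$ and $s\in\Omega$ with $-s\notin B$. If $-s$ is interior to $B'$, we replace the bracket by the integral alone, taken over $\partial B'$. The two definitions agree where both apply, by the residue theorem.

For $\zeta\in B'\setminus\operatorname{int}B$, the denominator $M_s(s+\zeta)$ is uniformly close to $(u(s)-\zeta)/(1-\zeta)$. This is bounded away from zero, because the range of $u$ has positive distance from $B$. Hence (15) is analytic on $\Omega$, apart from a simple pole at $0$ with residue $1$. For real parameters it equals $m(s)$ for all $s>0$, by analytic continuation.

As $s\to\infty$, the first term of (15), including its prefactor, is $O(|s|^{-3})$. In the second term we write
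$$\frac{\Lambda_s(\zeta)}{N_s(s)}=\frac{A^*(-\zeta)V^*(\zeta)}{1-A^*(-\zeta)G^*(s+\zeta)}\cdot\frac{N_s(s+\zeta)}{N_s(s)} .$$
The first factor is analytic at $s=\infty$. The second is $1+O(|s|^{-3})$, by (14) and $\log J_s=O(1/|s|)$ on $\partial B$. So $m-1/s$ belongs to $\mathcal Y'$, with norm bounded uniformly in the parameters. It is holomorphic in the parameters for each $s$, and Cauchy's estimates make it holomorphic as a map into $\mathcal Y'$. ∎

### 3.2 GI/G/1 queue: Cancelling the correlations

**Proof of Theorem 8.** We show that the derivative at $0$ of the map in Lemma 9, with respect to $(e,\varepsilon_0)$, is an isomorphism onto $\mathcal Y'$.

First let $\varepsilon=0$. Then $J_s$ has a single zero $-y=-y(s)$ in $B$. Put $\kappa=y(0)$. We have
$$N_s(\theta)=\frac{\theta+y}{\theta+\mu},\qquad V^*(\theta)=\frac\kappa{\kappa+\theta},\qquad p:=\mu-\kappa=\kappa U(\kappa)=1+\kappa e(\kappa).$$
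The integral in (15) is the residue at $-\kappa$, and we obtain Daley's GI/M/1 formula [4] in the form
$$m(s)=\frac ps+\frac{\kappa y}{(s+y)(\kappa-s)}\Big(U(s)-\frac ps\Big).$$

At $e=0$ we have $U=p/s$, $\kappa=c$ and $y=c+u(s)$. The derivative in $e$ is therefore
$$e\longmapsto F=\frac qs+\frac{cy}{(s+y)(c-s)}\Big(e-\frac qs\Big),\qquad q=c\,e(c),\quad y=c+u(s).$$
It satisfies $m_1(F)=q$ and $m_2(F)=0$. Conversely, given $F\in\mathcal Y'$ with $m_2(F)=0$, put $q=m_1(F)$ and
$$e=\frac qs+\frac{(s+y)(c-s)}{cy}\Big(F-\frac qs\Big).$$
The function $y=\mu-\Gamma_0$ is bounded and bounded away from zero. The poles at $0$ cancel, $e=O(1/|s|)$ at infinity, and $c\,e(c)=q$. Thus the derivative in $e$ is an isomorphism from $\mathcal X$ onto the hyperplane $\{m_2=0\}$.

Next let $e=0$, so that the queue is M/G/1. By (2), the derivative in $\varepsilon_0$ is $-\mu(Lf)(s)/s$, where $f(\theta)=\theta/(\theta+\nu_0)$. Since
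$$(Lf)(s)=1-\Big(\nu_0+\frac{c\nu_0}{1+\nu_0}\Big)\frac1s+O(|s|^{-2}),$$
its coefficient $m_2$ is not zero. This proves the isomorphism.

For every small $(\varepsilon_1,\dots,\varepsilon_d)\in\mathbb R^d$, the implicit function theorem now gives a unique small pair $(e,\varepsilon_0)$ with $m(s)\equiv1/s$. By uniqueness this pair is real. It therefore defines a queue, and this queue has $v(t)\equiv t$.

Different parameters give different functions $R$, and $R$ is not constant unless $\varepsilon=0$. So the service time is not exponential when $(\varepsilon_1,\dots,\varepsilon_d)\ne0$. Proposition 1 then shows that the arrivals are not Poisson. ∎

The output of such a queue has the mean and covariance function of a Poisson process. In particular, departure counts in disjoint intervals are uncorrelated. No test based only on these quantities can distinguish the queue from M/M/1.

## 4 Conclusion

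Burke's theorem is not the only source of ambiguity in the variance curve. For M/G/1 queues with finite service variance, the curve determines the service time distribution once the load is known, but any finite set of distinct loads is compatible with a single nonlinear curve. With renewal arrivals and load below $1/4$, even the Poisson curve is shared by many non-Markovian queues.

Several questions remain. The service times in Theorem 2 have transforms with a branch point, and we do not know whether two different non-exponential phase-type distributions can give the same M/G/1 curve. Nor do we know whether a nonlinear curve can be shared by infinitely many loads, or whether Proposition 1 holds when both service variances are infinite.

The restriction $\rho<1/4$ in Theorem 8 places the branch point $-(\sqrt\mu-1)^2$ to the left of the pole of the interarrival transform, which is what keeps the interarrival density positive in our argument. Higher loads would require an analysis of that branch point, which we have not carried out.
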